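# On the complexity of integration with a fixed number of quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratic function can be minimized to high accuracy in polynomial time under a ball constraint and a fixed number of further quadratic constraints. We show that integration over such feasible regions is also polynomial. Let a subset of the unit ball of $\mathbb R^n$ be defined by a Boolean combination of $k$ quadratic inequalities, let $f_0$ be quadratic, and let all coefficients be rational of bit size $\delta$. The volume of the set and the integral of $e^{-f_0}$ over it can be computed deterministically, with relative error $2^{-p}$, in time $(n+k)^{O(k)}(\delta+p)^{O(1)}$. The associated Gibbs distribution can be sampled within total variation distance $2^{-p}$ in the same time. No convexity or genericity is assumed. Under the Exponential Time Hypothesis the order $k$ of the exponent is optimal, already for volumes of intersections of ellipsoids. The main step is of independent interest: the volume of a semialgebraic subset of a given ball can be approximated in time singly exponential in the dimension and polynomial in the bit size and in the number of required digits. The degrees of the polynomials are large, so the results are theoretical.

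**Keywords** Quadratic constraints · Complexity · Volume computation · Sampling · Picard–Fuchs equations

**Mathematics Subject Classification** 90C20 · 68Q25 · 14P10 · 14D07

## 1 Introduction

Sets defined by a few quadratic constraints form one of the rare families of nonconvex sets over which global optimization is tractable in high dimension. In this paper we ask whether they can also be measured. We consider

$$\mathcal F=\{x\in\mathbb R^n:\ \|x\|\le 1,\ \ \Phi(\operatorname{sgn}f_1(x),\dots,\operatorname{sgn}f_k(x))=1\},\qquad Z=\int_{\mathcal F}e^{-f_0(x)}\,dx,\tag{1}$$

where $f_0,\dots,f_k$ are polynomials of degree at most two and $\Phi:\{-1,0,1\}^k\to\{0,1\}$ is arbitrary. For $f_0=0$, the partition function $Z$ is the volume of $\mathcal F$. For strictly convex $f_0$ it is, up to a known factor, the Gaussian probability of a joint quadratic chance constraint. When $f_0$ is multiplied by a large number, $Z$ encodes the essential infimum of $f_0$ over $\mathcal F$.

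The minimization problem is well understood. For two ellipsoids, the Celis–Dennis–Tapia problem, Consolini and Locatelli [9] and Sakaue et al. [22] give polynomial algorithms which, under suitable assumptions, enumerate the Lagrange multipliers. Bienstock [6], building on Barvinok [2], treats any fixed number of quadratic constraints, one of them ellipsoidal. Grigoriev and Pasechnik [15] find a point in every component of a set defined by $k$ quadratic equations in $n^{O(k)}$ operations. These methods locate finitely many critical points, which do not determine an integral.

Much less is known about $Z$. Volumes of convex bodies can be approximated with relative error $\varepsilon$ by randomized algorithms whose cost is polynomial in $n$ and $1/\varepsilon$ [12], hence exponential in the number of digits. Deterministic polynomial approximation is impossible in the oracle model [1], and computing the volume of a polytope is #P-hard [11]. For Boolean combinations of $k$ quadratic inequalities, De, Diakonikolas and Servedio [10] approximate the Gaussian measure deterministically with additive error $\varepsilon$. Their time is polynomial in $n$ but exponential in a power of $1/\varepsilon$. Gaussian counting and sampling for a single quadratic inequality are treated in [7]. In [3], Gaussian integrals of products of quadratic functions are approximated in quasi-polynomial time under a smallness condition.

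For general semialgebraic sets there are converging semidefinite hierarchies [16]. The work closest to ours is by Lairez, Mezzarobba and Safey El Din [19]. Using Picard–Fuchs equations, they compute $p$ digits of the volume of a *fixed* compact basic semialgebraic set in time essentially linear in $p$. They do not bound the cost of the numerical phase in terms of the set. To our knowledge, no bound polynomial in both $n$ and $p$ was available even for the intersection of two ellipsoids.

**Statement of contribution** We prove that, for fixed $k$ and rational data, $\ln Z$ can be computed deterministically in time polynomial in the dimension, the bit size and the number of digits. Sampling has the same complexity. On the way we obtain a singly exponential bound on the whole bit complexity of approximating bounded semialgebraic volumes.

Several ingredients are borrowed. Fourier inversion for quadratic forms is classical [18, 24]. The treatment of sign conditions comes from [5]. Computing periods by deforming a Fermat hypersurface is the method of Sertöz [23], with a $p$-adic predecessor in [20]. Continuation by Taylor series is standard [17]. The central new step, Proposition 4.2, bounds the number of digits lost in this continuation, uniformly in the instance. We derive it from the Schwarz lemma of Hodge theory [14, 21].

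## 2 Outline of the paper

In Sect. 3 we state the complexity results and replace volumes by solid angles of cones.

Section 4 deals with the case of few variables and arbitrary degrees. The scheme is the following.

- The integral of a rational function over a sphere is joined to an explicit integral by a linear differential system.
- The system is solved by Taylor series along a segment which avoids its singular points. We bound both the number of steps and the working precision.
- A volume is approximated by a linear combination of such integrals.

Section 5 deals with many variables and few quadratic constraints. There we integrate out the original variables. What remains is an integral in the space of the Lagrange multipliers, to which Sect. 4 applies. We then obtain the partition function, the sampler and the lower bound.

The two propositions about the differential system are proved in Sect. 6, which is the only place where Hodge theory is used.

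## 3 Complexity statement and introduction of a conic problem

We use the Turing model. All constants in $O(\cdot)$ are absolute. We write $\sigma$ for the surface measure on the unit sphere $\mathbb S^\nu\subset\mathbb R^{\nu+1}$, and $\mathrm i$ for the imaginary unit. The small parameters chosen by the algorithms are powers of two.

**Theorem 3.1** *Let $k\ge1$, let the coefficients in (1) be rational of bit size at most $\delta$, and let $p\ge 1$. Each of the following tasks can be performed in time*

$$(n+k)^{O(k)}(\delta+p)^{O(1)}.\tag{2}$$

*(i) Deterministically, decide whether $Z=0$ and, if not, compute $\ln Z$ with error at most $2^{-p}$.*

*(ii) If $Z>0$, use random bits to produce a cube with rational vertices, such that the law of a uniform point of this random cube is within total variation distance $2^{-p}$ of the density $Z^{-1}e^{-f_0}\mathbf 1_{\mathcal F}$.*

**Corollary 3.1** *Let $X$ be a nondegenerate Gaussian vector in $\mathbb R^n$ whose mean and covariance are rational of bit size at most $\delta$. In deterministic time (2) one can decide whether the event $\Phi(\operatorname{sgn}f_1(X),\dots,\operatorname{sgn}f_k(X))=1$ has positive probability and, if so, compute the logarithm of this probability with error at most $2^{-p}$.*

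A *sign set* of polynomials $P_1,\dots,P_s$ is a set in which membership depends only on their signs. The dependence is specified by a Boolean circuit, or by a table in the case of $k$ quadratic polynomials.

**Theorem 3.2** *Let $S\subset\mathbb R^\nu$ be a sign set of $s$ polynomials of degree at most $d$, with rational coefficients of bit size at most $\delta$ and a circuit of size $C$. Assume that $S$ lies in the ball of radius $2^\delta$ about the origin. Then $\operatorname{vol}S$ can be computed deterministically, with absolute error at most $2^{-p}$, in time*

$$(sd+\nu)^{O(\nu)}(\delta+p+C)^{O(1)}.$$

The dependence on $k$ in (2) cannot be substantially improved, even for convex sets.

**Proposition 3.1** *Under the Exponential Time Hypothesis, no deterministic algorithm computes the volume of the intersection of $k$ concentric ellipsoids with error $2^{-p}$ in time $c(k)(n+\delta+p)^{o(k)}$, with $c$ a computable function.*

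*Remark 3.1* Theorem 3.1 contains the approximation of the optimal value $f^*$ of the problem studied in [9]. Let $\mathcal F$ be a convex body, let $L$ be a Lipschitz constant of $f_0$ on it, and let $Z_\beta$ be the partition function of $\beta f_0$, where $2\beta L\ge1$. Shrinking $\mathcal F$ by the factor $1/(2\beta L)$ about a minimizer gives

$$f^*\le-\frac1\beta\ln\frac{Z_\beta}{\operatorname{vol}\mathcal F}\le f^*+\frac{1+n\ln(2\beta L)}{\beta}.$$

The cost of computing the middle term is polynomial in $\log\beta$.

### 3.1 Definition of the conic problem

For $S\subset\mathbb R^\nu$ and $\varepsilon>0$, let

$$C_\varepsilon(S)=\{(y_0,y')\in\mathbb S^\nu:\ y_0\ne0,\ \ y'/(\varepsilon y_0)\in S\}.$$

**Observation 3.1** *If $S$ is measurable and lies in the ball of radius $R$ about the origin, then*

$$(1-\nu\varepsilon^2R^2)\operatorname{vol}S\le\frac{\sigma(C_\varepsilon(S))}{2\varepsilon^\nu}\le\operatorname{vol}S.$$

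*Proof* The map $y\mapsto u=y'/(\varepsilon y_0)$ sends $\sigma$ to $2\varepsilon^\nu(1+\varepsilon^2\|u\|^2)^{-(\nu+1)/2}du$. Apply Bernoulli's inequality. □

Thus, for $R=2^\delta$, we obtain $p$ digits of $\operatorname{vol}S$ from $\nu^{O(1)}(\delta+p)$ digits of $\sigma(C_\varepsilon(S))$, with $\log(1/\varepsilon)=O(\nu\delta+p)$. Moreover, for even $e\ge\deg P$, the form $y_0^eP(y'/(\varepsilon y_0))$ has the same sign as $P(u)$. Hence sign sets become sign sets of integer forms of even degree.

We need two more observations. The first allows us to smooth the sign function.

**Observation 3.2** *Let $P$ be a nonzero integer polynomial of degree at most $e$, and let $y$ have independent coordinates with densities bounded by $1$. Then $\Pr(|P(y)|<\xi^e)\le2e\xi$ for $0<\xi\le1$.*

*Proof* We use induction on the number of variables, the case of a constant being trivial. Let $e_1$ be the degree of $P$ in the last variable. Except with probability $2(e-e_1)\xi$, the leading coefficient has modulus at least $\xi^{e-e_1}$. Given the other variables, the last one is within $\xi$ of one of the $e_1$ complex roots with probability at most $2e_1\xi$. Outside these events, $|P|\ge\xi^e$. □

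The second converts absolute errors into relative ones.

**Observation 3.3** *Let $g_1,\dots,g_k$ be quadratic polynomials on $\mathbb R^n$ with rational coefficients of bit size at most $\delta$. If the set $\{g_1>0,\dots,g_k>0\}$ is nonempty, it contains a cube of side $2^{-b}$ lying in the ball of radius $2^b$, where $b=\delta(n+k)^{O(k)}$.*

*Proof* By [15, Theorem 1.2], a solvable system of $K$ real quadratic equations in $N$ unknowns, with integer coefficients of bit size $\tau$, has a solution with a real univariate representation of degree $N^{O(K)}$ and bit size $\tau N^{O(K)}$. Its coordinates are therefore at most $2^{\tau N^{O(K)}}$ in modulus.

Apply this to $g_l(x)=z_l^2$, $z_lw_l=1$, $l=1,\dots,k$. We get a point with $\|x\|\le2^{b'}$ and all $g_l(x)\ge2^{-b'}$, where $b'=\delta(n+k)^{O(k)}$. Near this point the gradients are at most $n^{O(1)}2^{\delta+b'+O(1)}$, and the claim follows. □

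## 4 The case of few variables

### 4.1 Integrating a rational function

**Theorem 4.1** *Let $m\ge4$ and $D\ge m$ be even. Let $F,G$ be integer forms in $m$ variables, of degrees $D$ and $D-m$, with coefficients of bit size at most $\delta$. Assume that $F\ge1$ on $\mathbb S^{m-1}$. Then $\int_{\mathbb S^{m-1}}G/F\,d\sigma$ can be computed deterministically with error at most $2^{-p}$ in time $D^{O(m)}(\delta+p)^{O(1)}$.*

Nothing is assumed about the complex zeros of $F$. We set

$$F_0=x_1^D+\dots+x_m^D,\qquad F_t=(1-t)F_0+tF.$$

A form of degree $jD-m$, with $j\ge1$ an integer, is said to have *order* $j$. A monomial is *reduced* if all its exponents are at most $D-2$. Let $\mathcal B$ be the set of exponent vectors $\alpha$ of the reduced monomials which have an order, and denote this order by $j(\alpha)$. Then $1\le j(\alpha)\le m-1$ and $r:=|\mathcal B|\le D^m$. Define the vector $Y(t)$ by

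$$Y_\alpha(t)=\int_{\mathbb S^{m-1}}\frac{x^\alpha}{F_t(x)^{j(\alpha)}}\,d\sigma,\qquad\alpha\in\mathcal B.$$

It is holomorphic near the strip $0\le\operatorname{Re}t\le1$, where $\operatorname{Re}F_t>0$ on the sphere. Every monomial of order one is reduced. So, if $G=\sum G_\alpha x^\alpha$, the required integral is $\sum G_\alpha Y_\alpha(1)$.

Integrating $x^\alpha e^{-F_0}$ in polar coordinates shows that the positive orthant contributes

$$\gamma_\alpha=\frac{\prod_l\Gamma((\alpha_l+1)/D)}{D^{m-1}(j(\alpha)-1)!}\tag{3}$$

to $Y_\alpha(0)$. Hence $Y_\alpha(0)=\gamma_\alpha\prod_l(1+(-1)^{\alpha_l})$. These numbers can be approximated in polynomial time, by truncating Euler's integral and expanding the exponential.

**Proposition 4.1** *In time $D^{O(m)}\delta^{O(1)}$ one can compute $\Delta\in\mathbb Q[t]$, with $\Delta(0)=1$, and an $r\times r$ matrix $N$ over $\mathbb Q[t]$, both of degree $D^{O(m)}$ and bit size $\delta D^{O(m)}$, such that*

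$$\Delta(t)Y'(t)=N(t)Y(t).\tag{4}$$

Let $\rho(t)$ be the minimum of $1$ and the distance from $t$ to the roots of $\Delta$. For $\Delta(c)\neq0$, let $T(t,c)$ be the matrix solution of (4) with $T(c,c)=I$. It is holomorphic for $|t-c|<\rho(c)$.

**Proposition 4.2** *For the system constructed in Proposition 4.1, if $|c|\le3/2$ and $\rho(c)\ge\eta>0$, then*

$$\|T(t,c)\|\le2^B\quad\text{for }|t-c|\le\rho(c)/2,\qquad\text{where }B=D^{O(m)}(\delta+\log(1/\eta)).$$

Both propositions are proved in Sect. 6.

*Remark 4.1* Proposition 4.2 does not follow from the size of (4). The equation $y'=2^\delta y$ has a short description, yet its solutions grow by a doubly exponential factor on the unit interval. Gronwall's inequality likewise gives only a value of $B$ exponential in $\delta$.

> **Algorithm 1** Integration of a rational function.
>
> **Data:** $F$, $G$, a small $\eta>0$ and an integer $q$.
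>
> 1. Compute $\Delta$ and $N$, and approximate the roots of $\Delta$.
> 2. Choose consecutive points $0=c_0,c_1,\dots,c_K=1+\mathrm i\eta$ on a straight segment, with $\rho(c_l)/16\le|c_{l+1}-c_l|\le\rho(c_l)/4$. The last step may be shorter.
> 3. Compute a vector $\tilde Y$ within $2^{-q}$ of $Y(0)$.
> 4. For $l=0,\dots,K-1$, multiply $\tilde Y$ by the degree $q$ Taylor polynomial of $T(\cdot,c_l)$ at $c_l$, evaluated at $c_{l+1}$.
>
> **Return** $\operatorname{Re}\sum G_\alpha\tilde Y_\alpha$.

*Proof of Theorem 4.1* We first choose $\eta$. By the standard root and separation bounds [4, Chapter 10], there is $h=\delta D^{O(m)}$ such that every root $z$ of $\Delta$ has $|z|\ge2^{-h}$, and every nonreal root has $|\operatorname{Im}z|\ge2^{-h}$. If $\eta\le2^{-h-1}$, it follows that $\rho\ge\eta^2$ on the segment from $0$ to $1+\mathrm i\eta$.

On the sphere, $F_{1+\mathrm i\eta}=F+\mathrm i\eta(F-F_0)$ has modulus at least $1$. So replacing $t=1$ by $t=1+\mathrm i\eta$ changes the integrand by at most $\eta|G||F-F_0|$. A choice with $\log(1/\eta)=p+\delta D^{O(m)}$ makes the resulting error at most $2^{-p-1}$.

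Next we count the steps. Since $\rho$ is 1-Lipschitz, every step but the last contributes at least $1/20$ to

$$\int\frac{|dt|}{\rho(t)}\le2+\sum_{\Delta(z)=0}\int\frac{|dt|}{|t-z|}=O\big((1+\deg\Delta)\log(1/\eta)\big).$$

Thus $K\le D^{O(m)}(\delta+p)$. Approximations of the roots within $\eta^2/100$, which are computable in polynomial time, suffice to select the points $c_l$. These points can be taken with bit size $O(\log(1/\eta))$.

Finally we choose $q$. Let $B$ be given by Proposition 4.2, with $\eta^2$ in place of $\eta$. By Cauchy's estimate, each matrix used in Step 4 is within $2^{B-q}$ of $T(c_{l+1},c_l)$, whose norm is at most $2^B$. The final error in $\tilde Y$ is therefore at most

$$(K+1)\,2^{(B+1)K-q}\,(1+\|Y(0)\|).$$

Hence $q=D^{O(m)}(\delta+p)^2$ suffices.

The Taylor coefficients are obtained exactly, by equating powers of $t-c_l$ in (4). The $j$th coefficient has a denominator dividing $j!\,a^j$, for an integer $a$ of bit size $D^{O(m)}(\delta+p)$, and its norm is at most $2^B(2/\eta^2)^j$. So the number of operations and the size of all numbers are $D^{O(m)}(\delta+p)^{O(1)}$. □

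### 4.2 Computing volumes

**Lemma 4.1** *Let $\nu\ge2$ and $e\ge2$ be even. Let $P$ be a nonzero integer form of degree $e$ in $\nu+1$ variables, with coefficients of bit size at most $\delta$. Then $\int_{\mathbb S^\nu}\operatorname{sgn}P\,d\sigma$ can be computed with error at most $2^{-p}$ in time $(e+\nu)^{O(\nu)}(\delta+p)^{O(1)}$.*

*Proof* Set $m=\nu+2$ and $D=2e+m$. Given a small $\xi$, choose $\varepsilon_1$ so that $z=\varepsilon_1P(y)$ satisfies $|z|\le\xi$ on $\mathbb S^\nu$, and let $\eta=\varepsilon_1\xi^{e+1}$. With one new variable $v$, define

$$G=z\|y\|^e,\qquad F=\big(z^2+\eta^2\|y\|^{2e}+v^2\|y\|^{2e-2}\big)\|y\|^m+v^D.$$

These are forms of degrees $D-m$ and $D$, and $F\ge\eta^22^{-D/2}$ on $\mathbb S^{m-1}$. After multiplication by a common power of two, they satisfy the assumptions of Theorem 4.1.

Since $G/F$ is homogeneous of degree $-m$, radial projection onto the cylinder $\mathbb S^\nu\times\mathbb R$ gives

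$$\frac1\pi\int_{\mathbb S^{m-1}}\frac GF\,d\sigma=\int_{\mathbb S^\nu}\chi(z)\,d\sigma,\qquad\chi(z)=\frac1\pi\int_{\mathbb R}\frac{z\,dv}{z^2+\eta^2+v^2+v^D}.$$

Without the term $v^D$ we would have $\chi(z)=z/\sqrt{z^2+\eta^2}$. That term changes the integrand by at most $|z|\min\{1,v^{-2}\}$. Hence

$$|\chi(z)|\le1,\qquad|\chi(z)-\operatorname{sgn}z|\le2|z|+\eta/|z|.$$

The last bound is at most $3\xi$ where $|P|\ge\xi^e$.

If $|P(y)|<\xi^e$ at a unit vector $y$, the same holds on the segment from $0$ to $y$. Observation 3.2 on the cube $[-1,1]^{\nu+1}$ then shows that these unit vectors have measure at most $2^{O(\nu)}e\xi$. The total error is $2^{O(\nu)}e\xi$, so $\log(1/\xi)=O(p+\nu+\log e)$ suffices. □

*Proof of Theorem 3.2* We may assume that $\nu$ is even, replacing $S$ by $S\times[0,1]$ if necessary, and that no $P_l$ is identically zero. Let $\Sigma\subset\{-1,1\}^s$ be the set of strict sign vectors realized by $P_1,\dots,P_s$. It has $(sd+\nu)^{O(\nu)}$ elements and can be listed within the stated time [4, Chapter 13].

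Following [5], we construct a basis of the functions on $\Sigma$ consisting of products of coordinates. Suppose such a basis is known for the projection of $\Sigma$ on the first $l$ coordinates. Its elements, together with their products by coordinate $l+1$, span the functions on the next projection. Gaussian elimination extracts a basis from them.

Expanding the function computed by the circuit in the final basis gives

$$\mathbf 1_S=\sum_Ic_I\operatorname{sgn}\prod_{l\in I}P_l\quad\text{almost everywhere}.$$

There are $|\Sigma|$ terms, and by Cramer's rule the $c_I$ have bit size $|\Sigma|^{O(1)}$. Each product has degree at most $sd$. We homogenize the products as in Sect. 3.1 and apply Lemma 4.1 to each. This gives $\sigma(C_\varepsilon(S))$ to the precision required by Observation 3.1. □

## 5 The case of few constraints

### 5.1 Integrating in the space of the multipliers

**Proposition 5.1** *Let $S\subset\mathbb R^n$ be a sign set of $k$ quadratic polynomials with rational coefficients of bit size at most $\delta$, contained in the ball of radius $2^\delta$ about the origin. Then $\operatorname{vol}S$ can be computed with absolute error at most $2^{-p}$ in time (2).*

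*Proof* Let $n'=n+1$, and let $y\in\mathbb R^{n'}$ have density $\pi^{-n'/2}e^{-\|y\|^2}$. By Observation 3.1, it suffices to approximate the expectation of a Boolean function of the signs of $k$ integer forms $q_l=y^TA_ly$. We discard the forms which vanish identically.

The Boolean function is a combination of at most $2^k$ products of signs, with coefficients in $[-1,1]$. After renumbering the forms and enlarging $\delta+p$ by a factor polynomial in $n+k$, the task is to approximate $\mathbb E\prod_{l=1}^{\ell}\operatorname{sgn}q_l$ within $2^{-p}$, for some $1\le\ell\le k$.

*Elimination of $y$.* Let

$$\psi(z)=\frac1{\pi\mathrm i}\int_{\varepsilon\le|\mu|\le1/\varepsilon}e^{\mathrm i\mu z}\frac{d\mu}\mu=\frac2\pi\big(\operatorname{Si}(z/\varepsilon)-\operatorname{Si}(\varepsilon z)\big),$$

where $\operatorname{Si}$ is the sine integral. For $u>0$ we have $0\le\operatorname{Si}u\le\min\{2,u\}$ and $|\operatorname{Si}u-\pi/2|\le2/u$. Hence $|\psi|\le2$ and $|\psi(z)-\operatorname{sgn}z|\le2\varepsilon(|z|+1/|z|)$. With $\varepsilon=\xi^3$, Observation 3.2 gives

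$$\mathbb E|\psi(q_l)-\operatorname{sgn}q_l|\le14\xi+2\xi^3n'\|A_l\|.$$

So, with $\log(1/\varepsilon)=O(p+k+\delta+\log n')$, we may replace all the signs by $\psi$.

Let $A(\mu)=\sum_{l\le\ell}\mu_lA_l$ be the matrix of the Lagrangian, and let $\lambda_j(\mu)$ be its eigenvalues. Diagonalization gives $\mathbb E\,e^{\mathrm iy^TA(\mu)y}=\prod_j(1-\mathrm i\lambda_j(\mu))^{-1/2}$, with principal square roots. By Fubini's theorem,

$$\mathbb E\prod_{l=1}^\ell\psi(q_l)=\frac1{\pi^\ell}\int_{\varepsilon\le|\mu_l|\le1/\varepsilon}\frac{\operatorname{Re}\zeta(\mu)}{\mu_1\cdots\mu_\ell}\,d\mu,\qquad\zeta=\mathrm i^{-\ell}\prod_j(1-\mathrm i\lambda_j)^{-1/2}.\tag{5}$$

Call the last integrand $g$, and note that $|g|\le\varepsilon^{-\ell}$. The integral is the difference of the volumes of the two bounded sets $\{(\mu,w):0<w<\pm g(\mu)\}\subset\mathbb R^{\ell+1}$, with $\mu$ in the domain of integration. We show that both are sign sets of few polynomials of low degree.

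*The modulus of $g$.* Let $Q(\mu)=(-1)^\ell\det(I-\mathrm iA(\mu))$, so that $\zeta^2=1/Q$. Then

$$(\operatorname{Re}\zeta)^2=\frac{|Q|+\operatorname{Re}Q}{2|Q|^2}.$$

Define the real polynomial $U=2|Q|^2w^2\mu_1^2\cdots\mu_\ell^2-\operatorname{Re}Q$. The condition $w^2<g^2$ holds exactly when $U<0$ or $U^2<|Q|^2$.

*The sign of $g$.* Consider the thresholds $c=a/n'$, for integers $|a|\le n'^2$. They divide the real line into intervals on each of which $\arctan$ varies by at most $1/n'$.

Descartes' rule is exact for polynomials with only real roots. Hence the signs of the coefficients of the characteristic polynomial of $A(\mu)-cI$ give the number of eigenvalues larger than $c$. These $O(n'^3)$ signs therefore locate

$$\arg\zeta=-\frac{\ell\pi}2+\frac12\sum_j\arctan\lambda_j$$

in an interval of length $1/2$. A rational enclosing interval of length at most $1$ can be computed in polynomial time. On it, either the cosine or the sine is bounded away from zero. So we know the nonzero sign of $\operatorname{Re}\zeta$ or of $\operatorname{Im}\zeta$. In the second case, the identity

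$$2\operatorname{Re}\zeta\,\operatorname{Im}\zeta=-\operatorname{Im}Q/|Q|^2$$

gives the sign of $\operatorname{Re}\zeta$ from that of $\operatorname{Im}Q$.

Altogether we have used $(n+k)^{O(1)}$ polynomials of degree $O(n+k)$ in at most $k+1$ variables, and a circuit of size $(n+k)^{O(1)}$. The polynomials can be expanded by interpolation in time (2). Theorem 3.2 now evaluates (5) in time (2). □

### 5.2 Computing the partition function

Inserting a Taylor polynomial of the exponential into a volume computation would make the degree depend on $p$, at a cost of $p^{O(k)}$. We use many integrands of bounded degree instead.

**Proposition 5.2** *Let $S$ be as in Proposition 5.1 and contained in the unit ball. Let $f$ be a quadratic polynomial with rational coefficients of bit size at most $\delta$, nonnegative on $S$. Then $\int_Se^{-f}dx$ can be computed with absolute error at most $2^{-p}$ in time (2).*

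*Proof* In every dimension the unit ball has volume less than $6$. Let $R=p+5$ and $S'=S\cap\{f\le R\}$. Restricting the integral to $S'$ causes an error of at most $2^{-p-2}$. So does replacing the exponential by its Taylor polynomial of degree $M=6R$. It remains to compute the moments $\int_{S'}f^j$, $j\le M$, within $2^{-p-4}$.

We use the identity

$$\frac1{j!\,\eta^j}\sum_{l=0}^j\binom jl\frac{(-1)^l}{1+l\eta v}=\frac{v^j}{\prod_{l=1}^j(1+l\eta v)}.$$

For $v\in[0,R]$, the right-hand side is within $M^2R^{M+1}\eta$ of $v^j$. Thus, with $\log(1/\eta)$ polynomial in $p$, it suffices to compute polynomially many digits of

$$J(c)=\int_{S'}\frac{dx}{1+cf(x)},\qquad c=0,\eta,\dots,M\eta\le1.$$

For $0<\xi<1$, the set

$$\{(x,v,w):\ x\in S',\ \ f(x)\le v\le f(x)+\xi,\ \ w\ge0,\ \ w(1+cv)\le1\}$$

has volume between $\xi(1-\xi)J(c)$ and $\xi J(c)$. It is a sign set of $k+5$ polynomials of degree at most two, and it lies in the ball of radius $R+3$. Apply Proposition 5.1, with $\log(1/\xi)$ polynomial in $p$. □

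*Proof of Theorem 3.1(i)* A sign set of positive volume contains a nonempty open set obtained by prescribing strict signs to all its nonzero polynomials. By Observation 3.3, its volume is then at least $2^{-nb}$. Hence Proposition 5.1 decides, in time (2), whether the volume is positive. In particular, it decides whether $Z=0$.

Assume that $Z>0$. By bisection, find the least integer $c$ such that $\mathcal F\cap\{f_0<c\}$ has positive volume. This takes $O(\delta+\log n)$ tests. Set

$$f=f_0-c+1,\qquad S=\mathcal F\cap\{f\ge0\},\qquad Z'=\int_Se^{-f}dx.$$

The sets $S$ and $\mathcal F$ differ by a null set, so $\ln Z=\ln Z'-c+1$. The set $S\cap\{f<1\}$ has positive volume. Therefore $Z'\ge2^{-b_1}$, with $b_1=\delta(n+k)^{O(k)}$. It remains to compute $Z'$ within $2^{-b_1-p-2}$ by Proposition 5.2, and to take the logarithm. □

*Proof of Corollary 3.1* Write the density of $X$ as an explicit constant times $e^{-f_0}$, where $\min f_0=0$. The eigenvalues of the Hessian of $f_0$ lie in the range $2^{\pm\delta (n+1)^{O(1)}}$.

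For a suitable $b=\delta(n+k)^{O(k)}$, two bounds hold. By Observation 3.3, the integral of $e^{-f_0}$ over the event is either zero or at least $\exp(-2^b)$. For $R\ge2^b$, its integral over $\|x\|>R$ is at most $\exp(-2^{-b}R^2)$. Truncation at $R=2^{b+p+1}$ thus causes a relative error below $2^{-p-2}$. Rescale to the unit ball and apply Theorem 3.1(i). □

### 5.3 Sampling

*Proof of Theorem 3.1(ii)* We keep the notation of part (i). The target density is $w=e^{-f}\mathbf 1_S/Z'\le2^{b_1}$. On every line, $w$ is piecewise monotone with $O(k)$ pieces, so its total variation there is $O(k2^{b_1})$.

Divide $[-1,1)$ into cells of length $h$. Let $\tau_j$ round the first $j$ coordinates down to the left endpoints of their cells. Rounding one more coordinate, or replacing a cell average in that coordinate by the value at the left endpoint, changes $w\circ\tau_j$ in $L^1([-1,1)^n)$ by at most

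$$E=O(k\,2^{n+b_1}h).$$

We first describe an exact procedure. Given left endpoints $a=(a_1,\dots,a_{j-1})$, choose the $j$th cell $I$ with probability proportional to

$$V(a,I)=\int_{I\times\mathbb R^{n-j}}w(a,u,y)\,du\,dy,$$

or arbitrarily if all these numbers vanish. Let $a_j$ be its left endpoint. After $n$ stages, return the product of the chosen cells.

Let $\pi_j$ be the density of a uniform point in the first $j$ chosen cells. Let $w_j$ be the integral of $w$ over the last $n-j$ coordinates. Stage $j$ is a Markov kernel which sends $\pi_{j-1}$ to $\pi_j$. It sends $w_{j-1}\circ\tau_{j-1}$ to the cell average of $w_j\circ\tau_{j-1}$ in coordinate $j$. Markov kernels do not increase $L^1$ distances, so by induction

$$\|\pi_j-w_j\circ\tau_j\|_1\le jE,\qquad\text{and hence}\qquad\|\pi_n-w\|_1\le2nE.\tag{6}$$

To implement a stage, halve $[-1,1)$ repeatedly, entering each half with probability proportional to $V(a,\cdot)$. The earlier coordinates are substituted into the polynomials, so only two constraints are added. Proposition 5.2 gives each value within $\varepsilon^2$. At a node with $V(a,I)\ge\varepsilon$, the branching probability can then be simulated with error $O(\varepsilon)$.

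It remains to bound the probability of meeting a node with $V(a,I)<\varepsilon$. At stage $j$ there are $(2/h)^{j-1}$ prefixes $a$ and fewer than $4/h$ intervals $I$. Under the measure with density $w_{j-1}\circ\tau_{j-1}$, the node $(a,I)$ is reached with mass $h^{j-1}V(a,I)$. By (6), the probability in question is at most $nE+2^{n+1}\varepsilon/h$ per stage.

The total error is $O(n^2E+n2^n\varepsilon/h)$. Choosing first $h$ and then $\varepsilon$, each of bit size $O(n+k+b_1+p)$, makes it at most $2^{-p}$. □

### 5.4 The dependence on the number of constraints

*Proof of Proposition 3.1* Under the Exponential Time Hypothesis, the existence of a $\kappa$-clique in a graph with $v$ vertices cannot be decided in time $c(\kappa)v^{o(\kappa)}$ [8].

Let $A$ be the adjacency matrix, let $W=\operatorname{diag}(1,\dots,v)$, and let $\varepsilon=(C\kappa v)^{-4}$ for a large constant $C$. We use the variables $t\in\mathbb R$ and $(x_a,s_a)\in\mathbb R^v\times\mathbb R$, $a=1,\dots,\kappa$, and impose

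$$\big|\|x_a\|^2-t^2\big|<\varepsilon t^2,\qquad|x_a^TWx_a-s_at|<\varepsilon t^2,\qquad|x_a^TW^2x_a-s_a^2|<\varepsilon t^2,$$

$$\sum_{a<b}x_a^TAx_b>\left(\binom\kappa2-\frac12\right)t^2.$$

A solution has $t\ne0$, say $t=1$. Then $|s_a|\le3v$ and $\|(W-s_aI)x_a\|^2\le\varepsilon(1+|s_a|)^2$. So each $x_a$ is within $O(v\sqrt\varepsilon)$ of a signed coordinate vector. Rounding to these vectors changes the last sum by $O(\kappa^2v^2\sqrt\varepsilon)<1/2$, so their indices form a clique. Conversely, a clique gives a solution of polynomial norm with slack at least $\varepsilon$.

Write the system as $y^TB_ly<0$, $l=1,\dots,6\kappa+1$, in dimension $n=\kappa(v+1)+1$, scaled so that $\|B_l\|\le1/2$. Let $\mathcal E$ be the intersection of the ellipsoids $y^T(I+B_l)y\le1$.

If there is no clique, $\mathcal E$ lies in the unit ball. Otherwise some unit vector $y$ has $y^TB_ly\le-\gamma$ for all $l$, with $\gamma=n^{-O(1)}$. The ball of radius $\gamma/16$ about $(1+\gamma/4)y$ then lies in $\mathcal E$ and outside the unit ball. Thus $O(n\log n)$ digits of the volumes of $\mathcal E$ and of its intersection with the unit ball distinguish the two cases. □

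## 6 Proofs of the intermediate results

We return to the notation of Sect. 4.1.

### 6.1 Results from Hodge theory

Let $P$ be a complex form of degree $D$ in $m$ variables which is *smooth*, that is, $\nabla P\ne0$ outside the origin. Let $X_P\subset\mathbb P^{m-1}$ be its zero set, and let $H_P=H^{m-1}(\mathbb P^{m-1}\setminus X_P;\mathbb C)$. Set

$$\Omega=\sum_l(-1)^{l-1}x_l\,dx_1\wedge\dots\wedge\widehat{dx_l}\wedge\dots\wedge dx_m.$$

On the real sphere, $\Omega$ restricts to $d\sigma$. For a form $a$ of order $j$, let $[a]_P\in H_P$ be the class of $a\Omega/P^j$.

The residue map identifies $H_P$ with the primitive middle cohomology of $X_P$. This gives a decomposition $H_P=H_P^1\oplus\dots\oplus H_P^{m-1}$, where $H_P^j$ has Hodge type $(m-1-j,j-1)$, and a Hermitian norm, the *Hodge norm*. We use the following classical facts; see [13] and [25, Vol. I, Chapters 6, 7, 9, 10, and Vol. II, Chapter 6].

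**(H1)** The classes of order $j\le m-1$ span $H_P^1\oplus\dots\oplus H_P^j$. The component of such a class $[a]_P$ in $H_P^j$ vanishes exactly when $a$ lies in the ideal of the partial derivatives of $P$. If $\sum b_l\partial_lP$ has order $j\ge2$, then

$$\Big[\sum_lb_l\partial_lP\Big]_P=\frac1{j-1}\Big[\sum_l\partial_lb_l\Big]_P.\tag{7}$$

**(H2)** The summands are orthogonal, and complex conjugation is an isometry. Linear symmetries of $P$ act isometrically and preserve the summands. We scale the norm, by a factor depending only on $m$, so that for $a$ of order one

$$\|[a]_P\|^2=\int_{X_P}\Big|\operatorname{Res}\frac{a\Omega}P\Big|^2=\int_{X_P}\frac{|a(z)|^2}{\|\nabla P(z)\|^2}\,d\operatorname{vol}.\tag{8}$$

Here $z$ is a unit representative, and the Fubini–Study volume of $X_P$ is $D\pi^{m-2}/(m-2)!\le6D$.

**(H3)** In a holomorphic family $P_s$ of smooth forms, the spaces $H_{P_s}$ form a polarized variation of Hodge structure. They are locally identified by *flat transport*, which preserves the integral lattice and the intersection form. In particular, the Gram determinant of a flat basis in the Hodge norm is constant. For fixed $a$ of order $j$, the section $[a]_{P_s}$ is holomorphic, with derivative $-j[a\,\partial_sP_s]_{P_s}$. The flat connection has the form

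$$\mathcal D+\theta\,ds+\theta^*d\bar s,$$

where $\mathcal D$ preserves the norm and the summands, and $\theta$ maps $H^j$ to $H^{j+1}$.

The ideal of the partial derivatives of $F_0$ is spanned by the nonreduced monomials. So, by (H1), the classes $[x^\alpha]_{F_0}$, $\alpha\in\mathcal B$, form a basis. The set of smooth forms is connected, so all the spaces $H_P$ have dimension $r$. We put $\Lambda=m\sqrt r\le D^{O(m)}$.

The next lemma is known [14]; see [21] for a version with explicit constants. We recall the argument because the size of the constant matters here.

**Lemma 6.1** *Let $P_s$ be a holomorphic family of smooth forms on the disc $|s|<R$. Then $\|\theta(0)\|\le\Lambda/R$. Moreover, for every flat section $v$ and $|s|\le R/2$,*

$$e^{-\Lambda}\|v\|_0\le\|v\|_s\le e^\Lambda\|v\|_0.$$

*Proof* Let $|\cdot|$ denote the Frobenius norm. Flatness implies that $\theta$ is holomorphic for $\mathcal D$, and that $\mathcal D$ has curvature $-[\theta,\theta^*]\,ds\wedge d\bar s$. The curvature inequality for a holomorphic section gives, where $\theta\ne0$,

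$$\partial_s\partial_{\bar s}\ln|\theta|^2\ge|[\theta,\theta^*]|^2/|\theta|^2.$$

Let $\Xi$ act on $H^j$ as multiplication by $j-m/2$. Then $[\Xi,\theta]=\theta$ and $|\Xi|\le\Lambda/2$, so

$$|\theta|^2=\operatorname{tr}(\Xi[\theta,\theta^*])\le\tfrac12\Lambda\,|[\theta,\theta^*]|.$$

Therefore $\partial_s\partial_{\bar s}\ln|\theta|^2\ge4|\theta|^2/\Lambda^2$. The Ahlfors–Schwarz lemma yields

$$|\theta(s)|\le\frac{\Lambda}{\sqrt2}\,\frac R{R^2-|s|^2}.$$

A nonzero flat section satisfies $|d\ln\|v\||\le2|\theta|\,|ds|$. Integrate along a radius, and note that $\sqrt2\operatorname{artanh}(1/2)<1$. □

### 6.2 Proof of Proposition 4.1

For $2\le j\le m$, define a linear map $L_j(t)$ on the forms of order $j$ as follows. It fixes the reduced monomials. It sends any other monomial $x^\alpha$ to

$$\frac{x^\alpha}{x_l^{D-1}}\cdot\frac{\partial_lF_t}D,$$

where $l$ is the first index with $\alpha_l\ge D-1$. The matrix of $L_j(t)$ has size $D^{O(m)}$ and is affine in $t$, and $L_j(0)=I$. Set

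$$\Delta(t)=\prod_{j=2}^m\det L_j(t).$$

Assume that $\Delta(t)\ne0$. No monomial of order $m$ is reduced. Hence, inverting $L_m(t)$, we obtain identities

$$x_h^{mD-m}=\sum_lb_{hl}(x,t)\,\partial_lF_t(x),\qquad h=1,\dots,m.\tag{9}$$

They show that $F_t$ is smooth.

Let $\omega_\alpha(t)=[x^\alpha]_{F_t}$ for $\alpha\in\mathcal B$. Inverting $L_j(t)$ writes any form of order $j$ as a combination of reduced monomials plus a term $\sum b_l\partial_lF_t$. By (7), the class of this term is that of a form of order $j-1$. Repeating the step, we express every class of order at most $m$ in terms of the $\omega_\alpha(t)$. These $r$ classes thus span $H_{F_t}$, and so they form a basis.

Apply the same procedure to

$$\omega_\alpha'(t)=-j(\alpha)\,[x^\alpha(F-F_0)]_{F_t},$$

which has order at most $m$. Each $L_j(t)$ is inverted at most once. We get $\Delta\omega'=N\omega$ for a polynomial matrix $N$. The computation involves determinants, adjugates and $O(m)$ products of matrices over $\mathbb Q[t]$ of size $D^{O(m)}$. This gives the stated bounds on degree, bit size and time.

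For $t$ in the strip, the real sphere defines a cycle in $\mathbb P^{m-1}\setminus X_{F_t}$ which does not depend on $t$. Integrating $\Delta\omega'=N\omega$ over it yields (4). □

### 6.3 Proof of Proposition 4.2

Lemma 6.1 controls flat transport in the Hodge norm, whereas $T(t,c)$ describes it in the monomial bases. We must therefore show that these bases are well conditioned. We start with an upper bound.

**Lemma 6.2** *Let $0<\kappa\le1$, and assume that $\|\nabla P(z)\|\ge\kappa$ for all complex unit vectors $z$. Then every monomial $a$ of order at most $m-1$ satisfies $\|[a]_P\|\le2^{D^{O(m)}}\kappa^{-m}$.*

*Proof* Let $\beta_j(\kappa)$ be the supremum of $\|[a]_P\|$ over all such $P$ and all monomials $a$ of order $j$. By (8), $\beta_1(\kappa)\le2D/\kappa$.

A monomial of order $j+1$ is a product $ab$ of monomials, with $a$ of order $j$ and $b$ of degree $D$. On the unit sphere $\|\nabla b\|\le D$. Hence $P+sb$ satisfies the assumption with $\kappa/2$ whenever $|s|<\kappa/(2D)$.

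Use flat transport to regard $s\mapsto[a]_{P+sb}$ as a holomorphic map into $H_P$. By Lemma 6.1, its norm on the circle $|s|=\kappa/(4D)$ is at most $e^\Lambda\beta_j(\kappa/2)$. Its derivative at $0$ is $-j[ab]_P$. Cauchy's estimate gives

$$\beta_{j+1}(\kappa)\le\frac{4De^\Lambda}\kappa\,\beta_j(\kappa/2).$$

By induction, $\beta_j(\kappa)\le2^{j^2}(4De^\Lambda/\kappa)^j$. □

A lower bound is needed at one point only.

**Lemma 6.3** *The classes $\omega_\alpha=\omega_\alpha(0)$ are mutually orthogonal, and $\|\omega_\alpha\|\ge2^{-D^{O(1)}}$.*

*Proof* Multiplying the coordinates by $D$th roots of unity $g_1,\dots,g_m$ preserves $F_0$, and multiplies $\omega_\alpha$ by $\prod g_l^{\alpha_l+1}$. These characters are distinct. By (H2), the classes are orthogonal and each lies in a single summand. By (H1), that summand is $H^{j(\alpha)}$. We now distinguish three cases, recalling that $m\le D$.

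*Order one.* In the chart $x_1=1$, the residue form is

$$\pm\frac{x^\alpha\,dx_3\wedge\dots\wedge dx_m}{D\,x_2^{D-1}}.$$

Restrict the first integral in (8) to the region $1/(4m)\le|x_l|\le1/(2m)$, $l\ge3$. There $F_0=0$ forces $1/2\le|x_2|^D\le3/2$. The coefficient of the form is thus at least $(4m)^{-D}/(3D)$ in modulus, over a region of volume at least $(4m)^{-2m}$. This proves the bound.

*Order $m-1$.* Let $\alpha^*_l=D-2-\alpha_l$, so that $j(\alpha^*)=1$. Comparing characters gives $\overline{\omega_\alpha}=c\,\omega_{\alpha^*}$ for some scalar $c$.

To find $|c|$, let $g=e^{2\pi\mathrm i/D}$. Map the real sphere to $\mathbb C^m$ by keeping each nonnegative coordinate and replacing each negative coordinate $x_l$ by $g|x_l|$. This map is continuous and preserves $F_0$, so it defines an integral cycle in $\mathbb P^{m-1}\setminus X_{F_0}$. Summing over the orthants, we find that the period of any $\omega_\beta$ on this cycle is

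$$\gamma_\beta\prod_l(1-g^{\beta_l+1}),$$

with $\gamma_\beta$ as in (3). The factors $|1-g^{\beta_l+1}|$ lie in $[4/D,2]$, and the Gamma values lie in $[1,D]$. Since $|c|$ is the ratio of the moduli of two such periods, $|c|\ge2^{-D^{O(1)}}$. The bound follows from $\|\omega_\alpha\|=|c|\,\|\omega_{\alpha^*}\|$.

*Intermediate orders.* Let $j=j(\alpha)\le m-2$. Then

$$m(D-2)-|\alpha|=(m-j)D-m\ge D,$$

so there is an exponent vector $\beta$ with $|\beta|=D$ and $\alpha+\beta\in\mathcal B$. On the complex unit sphere $\|\nabla F_0\|\ge Dm^{-(D-1)/2}$. Hence the forms $F_0+sx^\beta$ are smooth for $|s|<m^{-D}$.

Along this family, $[x^\alpha]$ stays in $H^1\oplus\dots\oplus H^j$. By (H3), the component in $H^{j+1}$ of its derivative at $0$ is $\theta(0)\omega_\alpha$. This derivative is $-j\omega_{\alpha+\beta}$, which lies in $H^{j+1}$. Lemma 6.1 therefore gives

$$\|\omega_{\alpha+\beta}\|\le\Lambda m^D\|\omega_\alpha\|.$$

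After fewer than $m$ such steps we reach order $m-1$. Since $(\Lambda m^D)^m\le2^{D^{O(1)}}$, the proof is complete. □

*Proof of Proposition 4.2* The polynomials $\Delta(t)b_{hl}(x,t)$ from (9) have degree $D^{O(m)}$ and bit size $\delta D^{O(m)}$. Every unit vector has a coordinate of modulus at least $m^{-1/2}$. So (9) shows that, whenever $\Delta(t)\ne0$, the form $F_t$ satisfies the assumption of Lemma 6.2 with

$$\kappa(t)=|\Delta(t)|\,2^{-\delta E}(1+|t|)^{-E}\le1,$$

for a suitable integer $E=D^{O(m)}$. Consequently,

$$\|\omega_\alpha(t)\|\le2^{D^{O(m)}}\kappa(t)^{-m}.\tag{10}$$

Let $\mathcal G(t)$ be the Gram matrix of the basis $\omega(t)$ in the Hodge norm. Continue $T(t,0)$ along any path which avoids the roots of $\Delta$. Since $\Delta\omega'=N\omega$, this matrix expresses $\omega(t)$ in terms of the flat transport of $\omega(0)$. By (H3),

$$\det\mathcal G(t)=|u(t)|\det\mathcal G(0),\qquad u(t)=(\det T(t,0))^2.\tag{11}$$

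Transport around a loop is an automorphism of a lattice, so it has determinant $\pm1$. Hence $u$ is single valued. It is holomorphic and nonzero away from the roots of $\Delta$.

By (10), (11) and Hadamard's inequality, $|u\Delta^{2mr}|$ is bounded by a constant times $(1+|t|)^{2mrE}$. Thus $u\Delta^{2mr}$ extends to a polynomial of degree $D^{O(m)}$. Its value at $0$ is $1$, and its zeros are roots of $\Delta$. Therefore both $\Delta$ and $u\Delta^{2mr}$ are products of at most $D^{O(m)}$ factors $1-t/z$, with $\Delta(z)=0$.

Now let $c$ and $t$ be as in the proposition. Then $|t|\le2$, and $|t-z|\ge\eta/2$ for every root $z$. Hence

$$|1-t/z|\ge\frac{|z-t|}{|z-t|+2}\ge\frac\eta5.$$

We also have $|\Delta(t)|\le2^{\delta D^{O(m)}}$. It follows that $|\Delta(t)|$ and $|u(t)|$ are both at least $2^{-B_1}$. Here and below, $B_1,B_2,B_3$ denote quantities of the form $D^{O(m)}(\delta+\log(1/\eta))$.

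By (10), the largest eigenvalue of $\mathcal G(t)$ is at most $2^{B_2}$. By (11) and Lemma 6.3, its determinant is at least $2^{-B_2}$, after enlarging $B_2$ if necessary. Since $r\le D^m$, all the eigenvalues of $\mathcal G(t)$ lie in $[2^{-B_3},2^{B_3}]$. This holds in particular for $t=c$.

Finally, row $\alpha$ of $T(t,c)$ lists the coordinates, in the basis $\omega(c)$, of the class $\omega_\alpha(t)$ transported to $c$. By Lemma 6.1 on the disc of radius $\rho(c)$ about $c$, the transported class has norm at most $e^\Lambda2^{B_3/2}$. Its coordinate vector therefore has norm at most $e^\Lambda2^{B_3}$. Hence $\|T(t,c)\|\le\sqrt r\,e^\Lambda2^{B_3}$, which is the required bound. □
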